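# Coverage-Preserving Aggregation of Conformal P-Values: A Square-Root Law for Pooling Calibration Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-preserving calibrators allow $K$ conformal p-values to be merged through e-values with $1-\alpha$ coverage. If each p-value has its own calibration set of size $m$, the merged prediction set depends on $mK$ calibration points. We ask how many of them it can use: how accurate can it be when the predictors agree, if it must remain valid when they do not? We first show that an e-value average has the accuracy of only $O(m)$ points, whatever the calibrators and however large $K$ is. We then construct a rule that is valid for arbitrary predictors and has coverage exactly $1-\alpha$ when they agree. In that case its distance from the oracle set is of order $(m\sqrt K)^{-1/2}$, and its excess length is of order $m^{-1}\sqrt{(\log K)/K}$. Both rates are optimal among all valid rules, for all $m\ge3$ and $K\ge2$. The construction replaces the uniform randomizer of e-value methods by the p-value of a test that the predictors agree.

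---

Prediction systems often combine several models, each calibrated by whoever holds it. Conformal prediction (CP) turns any one of these models into a prediction set with finite-sample coverage (Vovk et al., 2005). Combining the resulting p-values is harder, because they share a test point and are therefore dependent.

Alami, Zakharia and Ben Taieb (2026) convert each p-value into an e-value with their P2E calibrator and then average. Their guiding principle is *set-preservation*: the conversion should cost nothing when there is only one p-value. In their aggregation setting, each of $K$ predictors has its own calibration set, say of size $m$. This suggests a second benchmark. If the predictors happen to agree, the aggregator has received $K$ independent measurements of one quantity, and ideally it would be as accurate as CP with $mK$ points. *How much of that accuracy is available to a rule that sees only the p-values and must stay valid when the predictors disagree?*

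The answer is the accuracy of $m\sqrt K$ points. We make four contributions.

1. We show that no choice of calibrators makes an e-value average improve with $K$ by more than a constant factor.
2. We prove lower bounds for every valid rule, randomized or not.
3. We construct a rule that attains these bounds, including a logarithmic factor, with exact finite-sample coverage.
4. We analyze this rule for predictors that differ, and extend the lower bounds to cross-conformal prediction.

## 1. Background and notations

### 1.1 Conformal aggregation with p-values and e-values

There are $K\ge2$ pretrained predictors with nonconformity scores $s_1,\dots,s_K$. Predictor $k$ has its own calibration set $\mathcal D_k$ of size $m$. The $mK$ calibration points and the test point $(X,Y)$ are i.i.d. from a law $Q$, under which each score has a continuous distribution. For a candidate $(x,y)$, put
$$R_k=\#\{z\in\mathcal D_k:s_k(z)\ge s_k(x,y)\},\qquad P_k=\frac{1+R_k}{m+1},\qquad u_k=Q\big(s_k\ge s_k(x,y)\big).$$
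Thus $P_k$ is the conformal p-value and $u_k$ is its population version. Given $(x,y)$, the $R_k$ are independent $\mathrm{Bin}(m,u_k)$ variables. At the test point each $u_k$ is uniform, but their joint law is unrestricted.

**Definition 1.1.** A *rule* is a function $\varphi:\{0,\dots,m\}^K\to[0,1]$. Its prediction set is
$$\mathcal C(X)=\{y:\varphi(R_1,\dots,R_K)<U\},$$
where $U$ is an independent uniform variable. The rule is *valid* if $\mathbb P(Y\in\mathcal C(X))\ge1-\alpha$ for every $Q$ and all scores.

So $\varphi$ is the probability of excluding a label. This covers every way of deciding on a label from its $K$ p-values. For calibrators $F_k$ and weights $\omega_k$, the randomized e-value set $\{\sum_k\omega_kF_k(P_k)<U/\alpha\}$ of Alami et al. corresponds to
$$\varphi=\min\Big\{1,\ \alpha\sum_k\omega_kF_k(P_k)\Big\}.\tag{1}$$

For any rule, write
$$g(u_1,\dots,u_K)=\mathbb E\,\varphi(R_1,\dots,R_K),\qquad h(u)=g(u,\dots,u).$$

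### 1.2 Efficiency when the predictors agree

Suppose that all scores coincide, so that $u_k=u(x,y)$ for every $k$. With unlimited calibration data one would report the *oracle set* $\mathcal C^*(x)=\{y:u(x,y)>\alpha\}$. A valid rule overcovers by $\delta=\alpha-\int_0^1h\ge0$. We measure its efficiency by
$$\mathrm{Err}(\varphi)=\int_0^1\big|h(u)-\mathbf 1_{u\le\alpha}\big|\,du,\qquad
\mathrm{Reg}(\varphi)=\delta+\int_0^1|u-\alpha|\,\big|h(u)-\mathbf 1_{u\le\alpha}\big|\,du.$$

The first quantity is the probability that $Y$ lies in exactly one of $\mathcal C(X)$ and $\mathcal C^*(X)$.

The second is the excess length, up to constants. To see this, measure lengths within $\{y:u(x,y)>0\}$, and let $\ell(u)$ be the expected length of the oracle set at level $u$. If $\ell'(\alpha)<0$ and $\ell''$ lies between two positive constants, then
$$\mathbb E|\mathcal C(X)|-\ell(\alpha)=|\ell'(\alpha)|\,\delta+\int_0^1|\ell'(u)-\ell'(\alpha)|\,\big|h(u)-\mathbf 1_{u\le\alpha}\big|\,du\ \asymp\ \mathrm{Reg}(\varphi).$$

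Since $0\le h\le1$, every valid rule satisfies
$$\delta\le\mathrm{Err}(\varphi),\qquad \mathrm{Reg}(\varphi)\ge\mathrm{Err}(\varphi)^2/4.\tag{2}$$
Smoothed split CP with $N$ calibration points has $\mathrm{Err}=O(N^{-1/2})$ and $\mathrm{Reg}=O(N^{-1})$.

## 2. A new coverage-preserving aggregation rule

This section determines the best possible values of Err and Reg. The table gives the orders for fixed $\alpha$. All proofs are in Appendix A.

| Rules | Err | Reg |
|---|---|---|
| Best e-value average | $m^{-1/2}$ | $m^{-1}$ |
| **Best valid rule** | $(m\sqrt K)^{-1/2}$ | $m^{-1}\sqrt{(\log K)/K}$ |
| Pooling all ranks, which presumes agreement | $(mK)^{-1/2}$ | $(mK)^{-1}$ |

### 2.1 Limitations of e-value averaging and of general rules

The rule (1) is valid under every dependence among the p-values. That strength prevents it from pooling calibration data.

**Proposition 2.1.** *Suppose $\mathbb E\varphi(R_1,\dots,R_K)\le\alpha$ for every exchangeable vector whose coordinates are uniform on $\{0,\dots,m\}$. Then*
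$$\mathrm{Err}(\varphi)\ge c_\alpha m^{-1/2},\qquad \mathrm{Reg}(\varphi)\ge c_\alpha m^{-1},$$
*where $c_\alpha>0$ depends only on $\alpha$.*

This applies to all calibrators and weights, with or without randomization, and to the variants based on the exchangeable Markov inequality. Smoothed split CP on a single calibration set already attains these orders.

Validity in Definition 1.1 is less demanding, because the calibration noise is independent across predictors. It still rules out full pooling.

**Theorem 2.2.** *For all $m\ge1$ and $K\ge2$, every valid rule satisfies*
$$\mathrm{Err}(\varphi)\ge\frac{c_\alpha}{(m\sqrt K)^{1/2}},\qquad \mathrm{Reg}(\varphi)\ge\frac{c_\alpha}{m}\sqrt{\frac{\log K}{K}}.$$

For intuition, suppose that half of the $u_k$ lie slightly above $\alpha$, while their mean lies slightly below it. An accurate valid rule must keep such a label about half the time. Yet it must discard the label when all $u_k$ equal that mean. The two situations differ only in the dispersion of the ranks, which reveals nothing until the spread of the $u_k$ reaches $K^{-1/4}m^{-1/2}$. The logarithm comes from repeating this comparison with smaller minorities, at about $\log K$ scales.

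### 2.2 Our rule

We seek a rule with three properties.

**A.** It is valid.

**B.** Its coverage is exactly $1-\alpha$ when the predictors agree.

**C.** It attains both bounds of Theorem 2.2.

We call a rule satisfying A and B *coverage-preserving*. In the spirit of set-preservation, its protection against disagreement costs no coverage when there is none. Property B matters for C, because overcoverage enters Reg linearly.

**Proposition 2.3.** *A rule is coverage-preserving if $\int_0^1h=\alpha$ and*
$$g(u_1,\dots,u_K)\le\frac1K\sum_{k=1}^Kh(u_k)\quad\text{on }[0,1]^K.\tag{3}$$
*For symmetric rules these conditions are also necessary.*

Following one predictor chosen at random gives equality in (3). We need a rule that satisfies (3) with a much steeper $h$, and we build it in three steps.

**Votes.** Take three disjoint blocks of size $b=\lfloor m/3\rfloor$ from each calibration set. Let $R_k^j$, for $j=0,1,2$, be the count $R_k$ restricted to block $j$. For a threshold $t\in[0,b+1]$ and independent uniforms $\xi_k^j$, put
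$$V_k^j=\mathbf 1\{R_k^j+\xi_k^j\le t\}.$$
A vote equals one when the smoothed split CP set of that block excludes the label. Given the candidate, the votes are independent, and $V_k^j$ has a mean $q_k=q_t(u_k)$ that does not depend on $j$.

**A test of agreement.** Choose $n=\lfloor K/2\rfloor$ disjoint pairs of predictors uniformly at random. For each pair $\{k,l\}$, form $V_k^1-V_l^1$ and $V_k^2-V_l^2$, replace each zero by an independent fair sign, and multiply the two results. The product is a sign with mean $(q_k-q_l)^2$.

Let $T$ count the positive products, and let $W$ be the smoothed upper-tail p-value of $T$ under $\mathrm{Bin}(n,1/2)$. Then $W$ is exactly uniform when the $q_k$ are equal, and stochastically smaller otherwise.

**The decision.** Define an increasing function $H:\mathbb R\to(0,1)$ by
$$\frac{H(z)}{1-H(z)}=\zeta^2\sqrt{\log(e+\zeta)},\qquad \zeta=\log(1+e^z).$$
For a constant $L\ge1$, put
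$$\varepsilon=LK^{-1/4},\qquad Z=\frac1\varepsilon\Big(\frac1K\sum_kV_k^0-\frac12\Big),\qquad \psi_0=\mathbb P\big(W>1-H(Z)\mid\text{votes}\big).$$
This is a soft majority vote in which $W$ plays the role of the uniform randomizer. Disagreement lowers $W$, and so makes exclusion less likely.

A small correction makes the rule respect unanimous votes. Let $M=\sum_{k,j}V_k^j$ and $H_\pm=H(\pm1/(2\varepsilon))$. We exclude the label with probability
$$\psi=\begin{cases}0,&M=0,\\[2pt] \dfrac{\psi_0+(M-1)H_-}{1+(3K-1)H_-},&0<M<3K,\\[6pt] 1,&M=3K.\end{cases}\tag{4}$$
For $K\le3$ we simply take $\psi=M/(3K)$.

Let $\eta(q)$ denote $\mathbb E\psi$ when all $q_k$ equal $q$, and let $\Gamma(z)=(1+z)^{-2}(\log(e+z))^{-1/2}$.

**Proposition 2.4.** *There are absolute constants $L$ and $C$ such that, for every $K\ge2$, the function $\eta$ is increasing and*
$$\mathbb E\psi\le\frac1K\sum_k\eta(q_k)\quad\text{for all }(q_1,\dots,q_K)\in[0,1]^K,\tag{5}$$
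$$\big|\eta(q)-\mathbf 1_{q\ge1/2}\big|\le C\,\Gamma\big(K^{1/4}|q-\tfrac12|\big)\quad\text{for all }q\in[0,1].\tag{6}$$

Fix this $L$. Given $R_k$, the block counts have a multivariate hypergeometric law that does not involve $u_k$. Hence $\varphi^*=\mathbb E[\psi\mid R_1,\dots,R_K]$ is a rule in the sense of Definition 1.1. Our main theorem states that it has properties A–C.

**Theorem 2.5.** *Let $\alpha\in(0,1)$, $m\ge3$ and $K\ge2$. There is a threshold $t$ with $\int_0^1\eta(q_t(u))\,du=\alpha$. For this $t$, the rule $\varphi^*$ is coverage-preserving, and*
$$\mathrm{Err}(\varphi^*)\le\frac{C}{(m\sqrt K)^{1/2}},\qquad \mathrm{Reg}(\varphi^*)\le\frac Cm\sqrt{\frac{\log K}{K}},$$
*where $C$ is an absolute constant.*

No condition on $\alpha(m+1)$ is needed. For $m=3$ and $\alpha=0.1$, each ordinary split CP set is the whole label space, yet the error of $\varphi^*$ tends to zero as $K$ grows.

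## 3. Related Work

E-value averaging goes back to Vovk and Wang (2021), and its randomized form to Ramdas and Manole (2023). Vovk, Wang and Wang (2022) show by duality that p-merging under arbitrary dependence passes through e-values. Proposition 2.1 uses a finite version of that duality. It covers the rules of Alami et al. (2026), majority vote (Gasparin and Ramdas, 2024), and exchangeable merging (Gasparin et al., 2025; Gasparin and Ramdas, 2025), each run at a level that guarantees $1-\alpha$. Ying et al. (2024) also use arbitrary-dependence merging for data from several sources. Vovk (2026) studies the aggregation of score-based e-values, which are not functions of the p-values and fall outside our framework.

The closest positive results are in one-shot federated CP. Humbert et al. (2023, 2024) combine local quantiles and reach the centralized order $(mK)^{-1/2}$ when all agents share one score. Their guarantee for heterogeneous scores loses a term that depends on the heterogeneity. We determine what can be pooled when no loss of coverage is allowed for any predictors.

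The exponent $1/4$ is familiar from mixture models near homogeneity (Chen, 1995) and from honest confidence sets (Li, 1989). Our lower bound uses the mean-matching idea of the mixture literature. Lemma A.3(b) is an elementary case of the isoperimetric phenomenon on the cube (Bobkov, 1997). To our knowledge, the pooling rates and the exact inequality (5) for a rule this steep are new.

## 4. Distinct Predictors and Cross-Conformal Prediction

**Predictors that nearly agree.** The gain in accuracy does not require exact agreement. It persists when the predictors differ by as much as the error itself, on the variance-stabilized scale.

**Proposition 4.1.** *Let $u(x,y)$ and $\mathcal C^*$ come from a continuous reference score. Suppose $|\arcsin\sqrt{u_k}-\arcsin\sqrt u|\le(m\sqrt K)^{-1/2}$ for all $k$ and $(x,y)$. Then the set of $\varphi^*$ satisfies $\mathbb P\big(Y\in\mathcal C(X)\triangle\mathcal C^*(X)\big)\le C(m\sqrt K)^{-1/2}$.*

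**Predictors that clearly disagree.** Here $\varphi^*$ can be conservative. By comparison, as $m\to\infty$, the equal-weight P2E rule (1) excludes a label with probability $\frac1K\#\{k:u_k<\alpha\}$, because P2E calibrators converge to the all-or-nothing calibrator. Our rule can be given the same limit at no cost in the rates.

**Proposition 4.2.** *Fix $\alpha$ and $K$. For all large $m$ there is a coverage-preserving rule that satisfies the bounds of Theorem 2.5 and has*
$$g(u_1,\dots,u_K)\longrightarrow\frac1K\#\{k:u_k<\alpha\}\qquad(m\to\infty)$$
*whenever every $u_k$ lies in $(0,1)\setminus\{\alpha\}$.*

**Cross-conformal prediction.** Cross-conformal prediction (Vovk, 2015) adds the $K$ fold-wise ranks. For a constant learner it therefore pools all $mK$ points. No rule based on the fold-wise p-values can retain this accuracy and guarantee $1-\alpha$ coverage.

**Corollary 4.3.** *Suppose that $\varphi$, applied to $K$ folds of size $m$, has coverage at least $1-\alpha$ for all i.i.d. data and all randomized learners. Then the bounds of Theorem 2.2 hold for $\varphi$.*

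## 5. Conclusion

Set-preservation makes the passage to e-values free for a single p-value. With $K$ independent calibration sets, however, e-value averaging leaves almost all of the calibration data unused. We have shown that a valid rule can reach the accuracy of $m\sqrt K$ points and the length of $m\sqrt{K/\log K}$ points, that it can do so with exact coverage, and that no valid rule improves on either order.

## Impact Statement

This work is theoretical. Its guarantees are marginal, and they require independent calibration sets drawn from the test distribution.

## Appendix A. Proofs of results

The positive constants $c,C$ may change from line to line. They depend only on $\alpha$ in Sections A.1 and A.2, and are absolute elsewhere.

### A.1 Proof of Proposition 2.1

Average $\varphi$ over permutations of its arguments. This leaves $h$ unchanged, and the hypothesis now holds for every coupling of uniform ranks. By linear programming duality there are functions $f_k$ such that $\varphi(r_1,\dots,r_K)\le\sum_kf_k(r_k)$ and $f=\sum_kf_k$ has mean at most $\alpha$ on $\{0,\dots,m\}$. Taking equal arguments shows that $f\ge0$.

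Put $F(u)=\mathbb Ef(\mathrm{Bin}(m,u))$. Then $F\ge h$ and $\int F\le\alpha$, so
$$\int_0^1|F-\mathbf 1_{u\le\alpha}|\le\delta+\mathrm{Err}\le2\,\mathrm{Err}.$$

View $F$ as a function of $\theta=\operatorname{logit}u$. The product $(1+e^\theta)^mF(\theta)$ is a nonnegative combination of exponentials, hence log-convex. The second derivative of $\log(1+e^\theta)$ is at most $1/4$. With $s=m^{-1/2}$, it follows that
$$F(\theta)^2\le e^{1/4}F(\theta-s)F(\theta+s).$$

For $\theta\in(\operatorname{logit}\alpha-s,\operatorname{logit}\alpha)$, the indicator takes the values $1,1,0$ at $\theta-s,\theta,\theta+s$. If $F$ were within $1/4$ of all three, we would get $9\le5e^{1/4}$, which is false. Integrating over $\theta$, and using $du/d\theta\ge c$ in this range, gives $\mathrm{Err}\ge cs$. The bound on Reg follows from (2). ∎

### A.2 Proof of Theorem 2.2

**Lemma A.1.** *Let $\varphi$ be valid, and let $\nu$ be a measure on $[0,1]^K$ whose marginals all have the same density $f\le1$. Then $\int g\,d\nu\le\delta+\int hf$.*

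*Proof.* Add to $\nu$ the measure on the diagonal with density $1-f$. The result is a probability law with uniform marginals. Draw $X$ from it, set $Y=0$, and use the absolute residuals of the predictors $x\mapsto1-x_k$. Then $u_k(X,Y)=X_k$, so the miscoverage is $\int g\,d\nu+\int h(1-f)\le\alpha$. ∎

**Lemma A.2.** *Let $0<\gamma\le1/2$, $p\ge2$ and $0<r\le\min(\alpha,1-\alpha)/2$ satisfy $pr\le1$ and $Kp\gamma^2r^4\le1$. Put $d=r/\sqrt m$ and $I=[\alpha-d/4,\alpha-d/8]$. Every valid rule satisfies at least one of*
$$\text{(i) }\ \delta\ge\frac{\gamma d}{32},\qquad\text{(ii) }\int_{\alpha+d/4}^{\alpha+d}h\ge\frac d{32},\qquad\text{(iii) }\int_I(1-h)\ge c\,d\,\gamma^{p/(p-1)}.$$

*Proof.* For $u\in I$, draw $u_1,\dots,u_K$ independently, equal to $u+(1-\gamma)d$ with probability $\gamma$ and to $u-\gamma d$ otherwise. Each has mean $u$. Let $G(u)=\mathbb Eg(u_1,\dots,u_K)$.

Integrating this law over $u\in I$ gives a measure with marginal density
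$$f=(1-\gamma)\mathbf 1_{I-\gamma d}+\gamma\mathbf 1_{I+(1-\gamma)d}\le1.$$
Moreover $I+(1-\gamma)d\subseteq[\alpha+d/4,\alpha+d]$. If (i) and (ii) fail, Lemma A.1 yields
$$\int_I(1-G)\ge\gamma|I|-\delta-\gamma\int_{\alpha+d/4}^{\alpha+d}h\ \ge\ \frac{\gamma|I|}2.\tag{7}$$

We now compare $G(u)$ with $h(u)$. Let $R\sim\mathrm{Bin}(m,u)$ and $\bar R=(R-mu)/\sqrt m$. Let $l(s)$ be the log-likelihood ratio of $\mathrm{Bin}(m,u+s)$ to $\mathrm{Bin}(m,u)$ at $R$. For $-\gamma d\le s\le(1-\gamma)d$, the parameter $u+s$ stays away from $0$ and $1$. Differentiation and the concavity of $l$ give
$$|l'(s)|\le C\sqrt m\,(1+|\bar R|),\qquad|l''(s)|\le Cm,\qquad l(s)\le s\,l'(0)\le Cr|\bar R|.$$

The likelihood ratio of one rank under the mixture is $\lambda=(1-\gamma)e^{l(-\gamma d)}+\gamma e^{l((1-\gamma)d)}$. Its first-order Taylor terms cancel, so
$$|\lambda-1|\le C\gamma r^2(1+\bar R^2)e^{Cr|\bar R|},\qquad\lambda\le e^{Cr|\bar R|}.$$
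Also $\lambda^p\le1+p(\lambda-1)+p^2(\lambda-1)^2\max(1,\lambda)^p$. Since $\mathbb E\lambda=1$, $pr\le1$, and $\bar R$ is sub-Gaussian by Hoeffding's inequality, we obtain $\mathbb E\lambda^p\le1+Cp^2\gamma^2r^4$.

The likelihood ratio of all $K$ ranks therefore has $L^p$ norm at most $\exp(CKp\gamma^2r^4)\le C$. Hölder's inequality gives $1-G(u)\le C(1-h(u))^{1-1/p}$. Averaging over $I$ and applying Jensen's inequality turns (7) into (iii). ∎

For the bound on Err, take $\gamma=1/2$, $p=2$ and $r=\frac12\min(\alpha,1-\alpha)K^{-1/4}$. Each alternative gives $\mathrm{Err}\ge cd$.

For Reg, (2) settles bounded $K$, so let $K$ be large. Apply the lemma to each $r=2^{-i}\in[K^{-1/5},K^{-1/10}]$, with
$$p=\log K,\qquad\gamma=r^{-2}(K\log K)^{-1/2}.$$
The hypotheses hold, and $\gamma\ge1/K$ implies $\gamma^{p/(p-1)}\ge e^{-2}\gamma$.

If (i) holds for some $r$, then $\mathrm{Reg}\ge cK^{1/10}(mK\log K)^{-1/2}$. If (ii) holds for some $r$, then $\mathrm{Reg}\ge cd^2\ge cK^{-2/5}/m$. Either bound suffices.

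Otherwise (iii) holds for all these $r$. Each interval $I$ then contributes at least
$$cd^2\gamma=\frac{c}{m\sqrt{K\log K}}$$
to Reg. The intervals have disjoint interiors, and there are at least $c\log K$ of them. ∎

### A.3 Proof of Proposition 2.3

Each $u_k(X,Y)$ is uniform, so (3) bounds the miscoverage by $\int h=\alpha$, with equality under agreement.

Conversely, let $\varphi$ be symmetric and coverage-preserving, so that $\delta=0$. If (3) fails, then by continuity it fails along a segment $\{(u_1+s,\dots,u_K+s):0\le s\le s_0\}$ inside the cube. Put Lebesgue measure in $s$ on this segment, and average over permutations of the coordinates. Every marginal has density $\frac1K\sum_k\mathbf 1_{[u_k,u_k+s_0]}\le1$, and the resulting measure contradicts Lemma A.1. ∎

### A.4 Power of the test of agreement

Put $J(a)=a\sqrt{\log(e/a)}$. This function increases on $(0,1]$.

**Lemma A.3.** *Let $B\sim\mathrm{Bin}(n,p)$ have variance $\sigma^2$. Let $A$ be an event of probability $\pi$ with $\{B>\tau\}\subseteq A\subseteq\{B\ge\tau\}$ for an integer $\tau$.*

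*(a) $\operatorname{Cov}(\mathbf 1_A,B)\ge\pi(1-\pi)\,\sigma^2/(2\sqrt{3\sigma^2+1})$.*

*(b) If $p=1/2$ and $\log(e/\pi)\le C_0n$, then $\operatorname{Cov}(\mathbf 1_A,B)\ge c\sqrt n\,(1-\pi)J(\pi)$, where $c$ depends only on $C_0$.*

*Proof.* (a) We may assume $0<\pi<1$. The covariance divided by $\pi(1-\pi)$ equals
$$\mathbb E[B-\tau\mid A]+\mathbb E[\tau-B\mid A^c]\ \ge\ \mathbb E|B-\tau|\ \ge\ \tfrac12\mathbb E|B-\mathbb EB|.$$
The fourth central moment is at most $3\sigma^4+\sigma^2$. Hölder's inequality then gives $\mathbb E|B-\mathbb EB|\ge\sigma^2/\sqrt{3\sigma^2+1}$.

(b) By (a), we may assume that $\pi$ is below a small absolute constant. The covariance is at least $\pi(\tau-n/2)$, so it suffices to show $\tau-n/2\ge c\sqrt{n\log(e/\pi)}$. If $\tau\ge n$, this follows from the hypothesis.

Otherwise $j=\tau+1$ lies in $(n/2,n]$, because $\mathbb P(B\ge j)\le\pi<1/2$. A binomial law with integer mean has that mean as a median (Kaas and Buhrman, 1980). So $\mathrm{Bin}(n,j/n)$ gives mass at least $1/2$ to $[j,n]$. Its likelihood ratio to $\mathrm{Bin}(n,1/2)$ has second moment $(1+(2j/n-1)^2)^n$. By Cauchy–Schwarz,
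$$\tfrac14\le\pi\exp\big(4(j-n/2)^2/n\big).$$
Hence $\tau-n/2\ge\frac12\sqrt{n\log(1/(4\pi))}-1$, which suffices for small $\pi$. ∎

Write $\bar q=\frac1K\sum_kq_k$ and $v=\frac1K\sum_k(q_k-\bar q)^2$.

**Lemma A.4.** *For $K\ge4$ and $c_0/K\le a\le1$,*
$$\mathbb P(W>a)\le\frac{1-a}{1+cJ(a)\sqrt K\,v},$$
*where $c$ depends only on $c_0>0$.*

*Proof.* Given the pairing, generate the products independently as follows. The product for $\{k,l\}$ is *forced* to equal $+1$ with probability $(q_k-q_l)^2$, and is a fair sign otherwise. Let $N$ count the forced products. Given $N=i$, we have $T\sim i+\mathrm{Bin}(n-i,1/2)$.

Put $\pi_i=\mathbb P(W\le a\mid N=i)$. This sequence is nondecreasing, and $\pi_0=a$. Conditioning one fair sign to be positive shows that
$$\pi_{i+1}-\pi_i=\frac{2}{n-i}\operatorname{Cov}(\mathbf 1_{W\le a},T\mid N=i).$$
For $i\le n/2$, Lemma A.3(b) therefore gives $1-\pi_{i+1}\le(1-\pi_i)(1-cJ(a)/\sqrt K)$. At least half of the indices $0,\dots,N-1$ are at most $n/2$. Thus
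$$1-\pi_N\le(1-a)e^{-S}\le\frac{1-a}{1+S},\qquad S=\lambda N,\quad\lambda=\frac{cJ(a)}{\sqrt K}\le1.$$

The average of $(q_k-q_l)^2$ over $k\ne l$ is $2Kv/(K-1)$, so $\mathbb EN\ge Kv$. Dropping the requirement that two pairs be disjoint gives
$$\mathbb E[N(N-1)]\le\frac{K(K-1)}{(K-2)(K-3)}(\mathbb EN)^2.$$
Since $N\le K$, this implies $\operatorname{Var}N\le C\,\mathbb EN$, and hence $\operatorname{Var}S\le C\,\mathbb ES$.

The lemma is immediate if $v=0$. Otherwise, rearranging the Cauchy–Schwarz inequality $(\mathbb ES)^2\le\mathbb E\frac S{1+S}\cdot\mathbb E[S(1+S)]$ yields
$$\mathbb E\frac1{1+S}\le\frac{\mathbb ES+\operatorname{Var}S}{\mathbb ES+\operatorname{Var}S+(\mathbb ES)^2}\le\frac1{1+c\,\mathbb ES}.$$
Finally, $\mathbb ES\ge cJ(a)\sqrt K\,v$. ∎

### A.5 Proof of Proposition 2.4

For $K\le3$ we have $\eta(q)=q$, and the claims are immediate. Let $K\ge4$. Until $L$ is chosen in Step 4, no constant depends on $L$.

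**Properties of $H$.** Put $\rho(z)=1+\max(z,0)$. The function $\zeta(z)=\log(1+e^z)$ satisfies $0<\zeta'/\zeta\le C/\rho$ and $0<\zeta''/\zeta\le C/\rho^2$. As functions of $\log\zeta$, both $\log H$ and $\log(1-H)$ have bounded first and second derivatives. The chain rule and the definition of $H$ give
$$0<H'\le\frac{CH}\rho,\qquad|H''|\le\frac{CH}{\rho^2},\qquad H(z)\le Ce^{2z},\qquad1-H\asymp\frac1{\rho^2\sqrt{\log(e\rho)}}.\tag{8}$$
In particular $J(1-H)\ge c/\rho^2$ and $1-H_+\ge c/K$. The logarithms of $H$, $1-H$ and $\rho$ are Lipschitz.

Let $\tilde Z=(\tilde S/K-\frac12)/\varepsilon$, where $\tilde S$ is any sum of at most $K$ independent Bernoulli variables. Since $\varepsilon^2K\ge1$, the variable $\tilde Z-\mathbb E\tilde Z$ is sub-Gaussian with an absolute constant. So for any fixed $F>0$ with Lipschitz logarithm,
$$\mathbb EF(\tilde Z)\asymp F(z)\quad\text{whenever }|\mathbb E\tilde Z-z|\le2.\tag{9}$$

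Put $G(q_1,\dots,q_K)=\mathbb EH(Z)$ and $\eta_0(q)=G(q,\dots,q)$. The variables $W$ and $Z$ are independent, so $\mathbb E\psi_0=\eta_0(q)$ when all $q_k=q$.

The function $G$ is symmetric and affine in each argument. Its first and mixed second partial derivatives are expected first and second differences of $H$, with step $1/(\varepsilon K)\le1$. By (8) and (9), with $z=(\bar q-\frac12)/\varepsilon$,
$$G\asymp H(z),\qquad0<\partial_kG\le\frac{CH(z)}{\varepsilon K\rho(z)},\qquad|\partial_k\partial_lG|\le\frac{CH(z)}{(\varepsilon K\rho(z))^2}.\tag{10}$$

Now fix $(q_k)$. Write $\rho=\rho(z)$ and $x=v/(\varepsilon\rho)^2$. Note that $x\le K$ and $\sqrt K\,v/\rho^2=L^2x$.

**Step 1: the gain from the test.** Lemma A.4, with $a=1-H(Z)$, gives
$$\mathbb E\psi_0\le\mathbb E\Big[H(Z)\,\frac{\rho(Z)^2}{\rho(Z)^2+c\sqrt K\,v}\Big].$$
Tilt the law of $Z$ by $H(Z)$. By (9), the tilted mean of $\rho(Z)^2$ is at most $C\rho^2$. The fraction is increasing and concave in $\rho(Z)^2$, so Jensen's inequality yields
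$$\mathbb E\psi_0\le\frac{G(q_1,\dots,q_K)}{1+cL^2x}.\tag{11}$$

**Step 2: equalizing the means.** Put $d_k=q_k-\bar q$, and evaluate $G$ along $q_k(s)=\bar q+sd_k$ for $0\le s\le1$. Symmetry and multi-affinity give $\partial_kG-\partial_lG=-s(d_k-d_l)\partial_k\partial_lG$. As $\sum_kd_k=0$,
$$\frac{dG}{ds}=\frac1K\sum_{k<l}(d_k-d_l)(\partial_kG-\partial_lG)=-\frac sK\sum_{k<l}(d_k-d_l)^2\,\partial_k\partial_lG.$$
The value of $z$ is constant along this path, and $\sum_{k<l}(d_k-d_l)^2=K^2v$. By (10),
$$G(q_1,\dots,q_K)\le\eta_0(\bar q)\,(1+Cx/K).\tag{12}$$

**Step 3: the loss from curvature.** Let $f(y)=\eta_0(\bar q+\varepsilon\rho y)/\eta_0(\bar q)$ on the interval where it is defined. It is positive and increasing, with $f(0)=1$. For $|y|\le1/2$ we have $\rho(z+\rho y)\ge\rho/2$, and hence $H(z+\rho y)\le CH(z)$ by (8). So (10) gives $0\le f'\le C$ and $|f''|\le C$ in this range.

For a large constant $C_1$ it follows that
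$$f(y)\ge1+f'(0)y-C_1y^2$$
throughout the domain. This is Taylor's theorem for $|y|\le1/2$, and the right side is negative for $|y|>1/2$. There is also a constant $c_1>0$ such that $f(y)\ge1/2$ for $y\ge-c_1$.

The numbers $y_k=d_k/(\varepsilon\rho)$ have mean zero and mean square $x$. By Cantelli's inequality, a fraction at least $c_1^2/(c_1^2+x)$ of them exceed $-c_1$. Therefore
$$\frac1K\sum_k\frac{\eta_0(q_k)}{\eta_0(\bar q)}\ge\max\Big\{1-C_1x,\ \frac{c_1^2}{2(c_1^2+x)}\Big\}\ge\frac1{1+Cx}.\tag{13}$$
The last step uses the first term for $x\le1/(2C_1)$ and the second term otherwise.

**Step 4: choosing $L$.** Since $x\le K$, we have $(1+Cx)(1+Cx/K)\le1+C'x$. Combining (11)–(13), and choosing $L$ with $cL^2\ge C'$, gives
$$\mathbb E\psi_0\le\frac{1+C'x}{1+cL^2x}\cdot\frac1K\sum_k\eta_0(q_k)\le\frac1K\sum_k\eta_0(q_k).\tag{14}$$

**Step 5: unanimous votes.** If $M=0$ or $M=3K$, all the signs are fair, so $\psi_0$ equals $H_-$ or $H_+$ respectively. Thus (4) can be written in all cases as
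$$\psi=\frac{\psi_0+(M-1)H_-+(1-H_+)\mathbf 1_{M=3K}}{1+(3K-1)H_-}.$$
Consequently
$$\eta(q)=\frac{\eta_0(q)+(3Kq-1)H_-+(1-H_+)q^{3K}}{1+(3K-1)H_-},\tag{15}$$
which is increasing. Inequality (5) follows term by term from (14), from $\mathbb EM=3K\bar q$, and from the AM–GM inequality $\prod_kq_k^3\le\frac1K\sum_kq_k^{3K}$.

By (8) and (9), $\eta_0$ satisfies the bound in (6). Also, by (8),
$$|\psi-\psi_0|\le6KH_-+(1-H_+)\le C\,\Gamma(K^{1/4}).\tag{16}$$
This proves (6). ∎

### A.6 Proof of Theorem 2.5

**Coverage.** Here $h(u)=\eta(q_t(u))$. Its integral is continuous in $t$, and equals $0$ at $t=0$ and $1$ at $t=b+1$. So a suitable $t\in(0,b+1)$ exists. Inequality (5) gives (3), and Proposition 2.3 applies.

**The transition of one vote.** Write $q=q_t$. Differentiating a binomial expectation and applying Lemma A.3(a) gives
$$-q'(u)=\frac{\operatorname{Cov}(1-V_1^0,R_1^0)}{u(1-u)}\ge\frac{\sqrt b}3\,q(u)(1-q(u)).\tag{17}$$
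Choose $u_0\in[0,1]$ such that $q>1/2$ to its left and $q<1/2$ to its right. Put $w=\sqrt b\,|u-u_0|$. By (17), $|\operatorname{logit}q(u)|\ge w/3$, so $|q(u)-\frac12|\ge c\min(w,1)$.

If $u<u_0$, then $q(u_0)\ge1/2$, and Chebyshev's inequality gives $t\ge bu_0-\sqrt b$. By Hoeffding's inequality,
$$1-q(u)\le\mathbb P\big(\mathrm{Bin}(b,u)>t-1\big)\le e^{-2(w-2)_+^2}.$$
The symmetric argument gives the same bound on $q(u)$ for $u>u_0$.

**The transition of the rule.** Since $\psi$ respects unanimous votes, $\eta(q)\le3Kq$ and $1-\eta(q)\le3K(1-q)$. Together with (6), this gives
$$\Delta(u):=|h(u)-\mathbf 1_{u\le u_0}|\le\min\Big\{C\,\Gamma\big(K^{1/4}\min(w,1)\big),\ 3Ke^{-2(w-2)_+^2}\Big\}.$$
The function $\Gamma$ satisfies
$$\int_0^\infty\Gamma<\infty,\qquad\int_0^{K^{1/4}}z\,\Gamma(z)\,dz\le C\sqrt{\log K},\qquad\Gamma(K^{1/4})\le\frac C{\sqrt{K\log K}}.$$
Split the range of $w$ at $1$ and at $2+2\sqrt{\log K}$, and use the Gaussian bound on the last piece. We obtain
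$$\int_0^1\Delta\le\frac{CK^{-1/4}}{\sqrt b},\qquad\int_0^1|u-u_0|\,\Delta(u)\,du\le\frac Cb\sqrt{\frac{\log K}K}.\tag{18}$$

**Recentering at $\alpha$.** The function $h$ is nonincreasing with integral $\alpha$. On $(0,1)$ it is therefore the survival function of a variable $\Theta\in[0,1]$ with mean $\alpha$. Hence
$$\mathrm{Err}=\mathbb E|\Theta-\alpha|\le2\,\mathbb E|\Theta-u_0|=2\int_0^1\Delta,$$
$$\mathrm{Reg}=\tfrac12\operatorname{Var}\Theta\le\tfrac12\mathbb E(\Theta-u_0)^2=\int_0^1|u-u_0|\,\Delta(u)\,du.$$
Since $b\ge m/5$, the theorem follows from (18). ∎

### A.7 Proofs for Section 4

**Proof of Proposition 4.1.** The identity in (17) and Cauchy–Schwarz give $|q'(u)|\le\sqrt b/(2\sqrt{u(1-u)})$. The hypothesis therefore implies $|q_k-q(u)|\le K^{-1/4}$. It also implies $|u_k-u|\le b^{-1/2}$.

Let $K\ge4$. Given the pairing, each product has a mean $\theta\le\min(1,4/\sqrt K)$. The likelihood ratio of the products to fair signs has fourth moment $\prod(1+6\theta^2+\theta^4)\le C$. By Hölder's inequality,
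$$\mathbb P(W\le a)\le Ca^{3/4},\qquad\mathbb P(W>a)\le C(1-a)^{3/4}.$$
Moreover $\mathbb EZ$ is within $1$ of $(q(u)-\frac12)/\varepsilon$. Using (8), (9), (16) and unanimity as before,
$$|g(u_1,\dots,u_K)-\mathbf 1_{u\le u_0}|\le\min\Big\{C\,\Gamma\big(K^{1/4}\min(w,1)\big)^{3/4},\ 3Ke^{-2(w-3)_+^2}\Big\}.$$
For $K\le3$ the same bound follows from unanimity alone.

The function $\Gamma^{3/4}$ is integrable, and $\Gamma(K^{1/4})^{3/4}\sqrt{\log K}\le CK^{-1/4}$. So the right side has integral at most $CK^{-1/4}/\sqrt b$ over $u\in[0,1]$. Finally, $u(X,Y)$ is uniform, and $|u_0-\alpha|\le\int\Delta$ is bounded by (18). ∎

**Proof of Proposition 4.2.** Use blocks of size $b=\lfloor m/4\rfloor$. Each predictor then has at least $m/4$ unused indicators $\mathbf 1\{s_k(z)\ge s_k(x,y)\}$, which are independent with mean $u_k$.

For every pair $k<l$, use fresh indicators to form $\lfloor m/(8K)\rfloor$ products of signs as in Section 2.2. Each has mean $(u_k-u_l)^2$. Apply the smoothed upper-tail sign test to all the products, at level $\tau=m^{-2}$. This test is independent of the votes. Its rejection probability is at least $\tau$, with equality when the $u_k$ are equal. For fixed unequal $u_k$ it tends to one, by Hoeffding's inequality.

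If the test accepts, use $\psi$. If it rejects, follow one vote of a uniformly chosen predictor, taken at the stricter threshold $t'=t-b^{3/4}$. Conditioning on the ranks again gives a rule.

We claim that, for large $m$,
$$q_{t'}(u)\le\eta(q_t(u))\quad\text{for all }t\in[0,b+1]\text{ and }u\in[0,1].\tag{19}$$
We may assume $t'>0$, $t<b+1$ and $0<u<1$. By (15), $\eta(q)\ge c_Kq$ for some $c_K>0$, and $1-\eta(q)\le3K(1-q)$. So the odds of $\eta(q)$ are at least $c_K/(3K)$ times the odds of $q$.

For an integer $2\le j\le b-1$,
$$-q_j'(u)=b\,\mathbb P\big(\mathrm{Bin}(b-1,u)=j-1\big)\le b\,\big(q_{j+1}(u)-q_{j-1}(u)\big).$$
By (17), the odds ratio of $q_{j+1}(u)$ to $q_{j-1}(u)$ is therefore
$$1+\frac{q_{j+1}(u)-q_{j-1}(u)}{q_{j-1}(u)(1-q_{j+1}(u))}\ge1+\frac1{3\sqrt b}.$$
There are at least $b^{3/4}/2-2$ such steps between $t'$ and $t$. The product of these ratios tends to infinity uniformly, which proves (19).

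By (5), (19) and the lower bound $\tau$ on the rejection probability, the new rule satisfies (3) with
$$h=(1-\tau)\,\eta(q_t)+\tau q_{t'}.$$
Choose $t$ by continuity so that $\int h=\alpha$. This $h$ is nonincreasing, and lies within $\tau\le1/(mK)$ of $\eta(q_t)$ once $m\ge K$. So the estimates of Section A.6 still hold.

The law of large numbers and $\int h=\alpha$ force $t/b\to\alpha$. Hence both $q_{t'}(u)$ and $h(u)$ tend to $\mathbf 1_{u<\alpha}$ for $u\in(0,1)\setminus\{\alpha\}$. The first limit gives the claim for unequal $u_k$, and the second gives it for equal $u_k$. ∎

**Proof of Corollary 4.3.** The proof of Theorem 2.2 uses validity only under agreement and for the laws built in Lemma A.2, completed on the diagonal. Each of these laws is a mixture of i.i.d. laws. It therefore extends to $N$ exchangeable coordinates for every $N\ge K$.

Draw $X$ from this extension and set $Y=0$. Let the learner ignore its training data and return $x\mapsto1-x_i$, where $i$ is uniform on $\{1,\dots,N\}$ and drawn afresh in each fold. With probability tending to one as $N\to\infty$, the $K$ indices are distinct. The fold-wise ranks then have exactly the required law. Letting $N\to\infty$ gives every validity inequality used in that proof. ∎

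## Appendix B. Discussion and Future Directions

**Constants.** Our results concern rates in $K$ and $m$. We have not evaluated $L$ or run experiments, and we claim no numerical gain for five or ten predictors. Inequality (5) involves neither $m$ nor $\alpha$, so the voting rule could be optimized once for each $K$.

**Dependent calibration noise.** Theorem 2.5 assumes independent calibration sets, which is stronger than the exchangeability assumed by Alami et al. Proposition 2.1 shows that some restriction on the dependence is necessary. In cross-conformal prediction each fold also trains the other predictors, so our validity proof does not apply. Whether the bounds of Corollary 4.3 can be attained there remains open.
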